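# Sharp Thresholds for Dimension Reduction of Similarity Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

A similarity order lists, for each of $n$ objects, all the others from most to least similar. Its disorder constant $D$ measures how far the ranks are from obeying the triangle inequality. We ask how many Euclidean dimensions are needed to reproduce such an order, if two objects may be swapped in a list when their ranks differ by a factor of at most $D^s$.

For every sufficiently large $D$, and $n$ large in terms of $D$, the worst-case answer jumps at $s=\log\log D\pm O(1)$. Above this threshold, $O(\log D\log\log D)$ dimensions suffice, whatever $n$ is. Below it, for $s$ at least an absolute constant, $n^{\Theta(2^{-s})}$ dimensions are necessary and sufficient.

The same method gives an all-or-nothing theorem for general metrics. By Bourgain's theorem, $O(\log n)$ dimensions suffice to preserve the order of any two distances whose ratio exceeds $C\log n$. We show that for some metrics the ratio $c\log n$ already requires $n-o(n)$ dimensions.

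## 1 Introduction

**Disorder and dimension.** In the combinatorial framework of Goyal, Lifshits and Schütze [10], a dataset is known only through comparisons. Write $\mathrm{rank}_x(y)$ for the position of $y$ when the dataset is sorted by similarity to $x$. The one assumption is that ranks satisfy the triangle inequality up to a factor $D$. Under this assumption, Lifshits and Zhang [14] solved nearest neighbor search, near-duplicate detection and small-world design at a cost polynomial in $D$. They called $1+\log D$ the *disorder dimension*. They also argued that the framework does not seem to reduce to older models, and listed dimensionality reduction among its open problems.

We study the question behind both remarks. Can a dataset of small disorder dimension be replaced by points in a low-dimensional Euclidean space that have about the same ranks? Say that an embedding has *rank distortion* $\Gamma$ if it preserves every comparison between two ranks whose ratio exceeds $\Gamma$. Since all costs in the framework are polynomial in $D$, the natural hope is for rank distortion $\mathrm{poly}(D)$ in a dimension that depends only on $D$.

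**Results.** We show that this is impossible, and we determine what is possible. Logarithms are binary. The lower bounds in the first three items hold for sufficiently large $D$ (or $k$), and for $n$ large in terms of that parameter.

*A threshold for rank distortion* (Theorem 2.1). Rank distortion $D^{\log\log D+O(1)}$ can always be achieved in $O(\log D\log\log D)$ dimensions. For rank distortion $D^s$ with $C\le s\le\log\log D-C$, where $C$ is an absolute constant, the worst-case dimension is $n^{\Theta(2^{-s})}$. So a $\mathrm{poly}(D)$ change in the distortion moves the dimension from a constant to a power of $n$.

*Retrieval with reranking* (Theorem 4.2). Suppose we only ask that, for every $r$, the $r$ most similar objects appear among the $Hr$ nearest points in $\mathbb R^N$. In the worst case, the least possible value of $NH$ is $D^{\log\log D\pm O(1)}$. Our lower bounds concern a single map used for both queries and data. With two different maps, $\mathrm{poly}(D)$ dimensions give $\mathrm{poly}(D)$ rank distortion (Proposition 3.3).

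*Doubling metrics* (Corollary 4.1). An embedding has *relaxation* $g$ if it preserves the order of distances whose ratio exceeds $g$. Metrics of doubling dimension $k$ admit relaxation $O(k)$ in a dimension depending only on $k$. Relaxation $g\le ck$ can require dimension $n^{\Omega(1/g)}$, even if only distances from a common point are compared.

*General metrics* (Theorem 5.1). When all pairs of distances are compared, relaxation $c\log n$ can require $n-o(n)$ dimensions. Hence the worst-case relaxation is $\Theta(\log n)$ in every dimension from $C\log n$ to $0.99n$.

**Technical contribution.** In a Euclidean image of a good expander, the edges are on average almost as long as typical distances. An order-preserving embedding can accept this and make all those distances almost equal. For one expander, the price in dimension depends only on its size.

We overlay copies of an expander at all dyadic scales. A martingale decomposition shows that the room left for distinguishing distances then shrinks by a constant factor from each scale to the next. After logarithmically many scales the image is almost equilateral, with a polynomially small error, and this forces a polynomial dimension. Thus the *separation effect* that motivated [14] is forced on every accurate Euclidean representation of these datasets. The matching embedding creates that effect deliberately.

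### 1.1 Comparisons with related work

**The combinatorial framework.** The papers [10, 14, 21] design search algorithms. To our knowledge, rank-preserving embeddings have not been studied under the disorder inequality. Our passage from ranks to a metric is an application of Frink's classical lemma [9, 20]; see also Macías and Segovia [17].

**Ordinal embeddings.** Every order on the distances of $n$ points can be realized in $\mathbb R^n$. Bilu and Linial [5] showed that exact realization needs linear dimension for almost all orders. Alon et al. [2] introduced relaxation. By counting sign patterns, they proved that dimension $N$ forces relaxation $\Omega(\log n/(\log N+\log\log n))$ on some metrics. Chatziafratis and Indyk [8] extended this to comparisons from a common point, and [3] studies the fraction of comparisons that can be preserved.

The counting bound is only a constant when $N=n^{\Omega(1)}$. Theorem 5.1 raises it to $\Omega(\log n)$, which matches Bourgain [6]. The counting argument also uses metrics of unbounded doubling dimension, whereas those of Section 4 have bounded doubling dimension.

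**Metric embeddings.** The embedding above the threshold is not new in itself: we apply the version of Assouad's theorem [4] due to Naor and Neiman [18]. Expanders have been used against embeddings since Linial, London and Rabinovich [15]. Their bound concerns distance values and holds in every dimension, so by itself it says nothing about orders. Naor and Ren [19] study a different threshold, for distance-preserving embeddings of snowflakes of Euclidean space.

## 2 Similarity Orders and Their Embeddings

A *similarity order* on a finite set $S$ gives each $x\in S$ a bijection $\mathrm{rank}_x:S\to\{0,\dots,|S|-1\}$ with $\mathrm{rank}_x(x)=0$. It has *disorder constant* at most $D$ if
$$\mathrm{rank}_x(y)\le D(\alpha+\beta)\tag{2.1}$$
for all $x,y,z$ and all $\alpha\in\{\mathrm{rank}_x(z),\mathrm{rank}_z(x)\}$, $\beta\in\{\mathrm{rank}_y(z),\mathrm{rank}_z(y)\}$. These are the four inequalities of [14]. The case $z=y$ gives $\mathrm{rank}_x(y)\le D\,\mathrm{rank}_y(x)$. We assume $D\ge4$ and put $d=1+\log D$.

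For a map $f:S\to\mathbb R^N$, write $F(x,y)=|f(x)-f(y)|^2$ for the squared Euclidean distance.

**Definition 2.1.** *(rank distortion, overhead) The map $f$ has* rank distortion *at most $\Gamma$ if $\mathrm{rank}_x(z)>\Gamma\,\mathrm{rank}_x(y)$ implies $F(x,z)>F(x,y)$. It has* overhead *at most $H$ if, for all $y\ne x$, at most $H\,\mathrm{rank}_x(y)$ points $z\neq x$ satisfy $F(x,z)\le F(x,y)$.*

Rank distortion at most $\Gamma$ implies overhead at most $\Gamma$.

**Definition 2.2.** *(relaxation) For a metric $\rho$ on $S$, the map $f$ has* relaxation *at most $g$ if $\rho(x,z)>g\rho(x',y)$ implies $F(x,z)>F(x',y)$. It has* triplet relaxation *at most $g$ if this holds whenever $x'=x$.*

Let $N(n,D,s)$ be the least $N$ such that every similarity order with at most $n$ points and disorder constant at most $D$ maps to $\mathbb R^N$ with rank distortion at most $D^s$. Constants in asymptotic notation are absolute.

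**Theorem 2.1.** *(Threshold for rank distortion) There is an absolute constant $C$ such that the following hold for all $D\ge4$.*

1. *If $s\ge\log\log D+C$, then $N(n,D,s)=O(\log D\log\log D)$ for all $n$.*
2. *If $C\le s\le\log\log D-C$, then $N(n,D,s)=n^{\Theta(2^{-s})}$ for all $n\ge n_0(D)$.*

The upper bounds are proved in Section 3 and the lower bound in Section 4.

### 2.1 From ranks to a doubling metric

A metric has *doubling constant* at most $K$, and *doubling dimension* at most $\log K$, if every closed ball can be covered by $K$ closed balls of half its radius.

**Lemma 2.1.** *Every similarity order with disorder constant at most $D$ admits a metric $\rho$ of doubling constant at most $128^d$ such that*
$$\rho(x,y)^d\le\mathrm{rank}_x(y)\le(8\rho(x,y))^d.$$
*In particular, triplet relaxation $g$ for $\rho$ implies rank distortion at most $(8g)^d$.*

*Proof.* Let $R(x,y)=\max(\mathrm{rank}_x(y),\mathrm{rank}_y(x))^{1/d}$. Since $2^d=2D$, inequality (2.1) gives $R(x,y)\le2\max(R(x,z),R(z,y))$. Frink's lemma [9, 20] applies to any symmetric nonnegative function that has this property and vanishes exactly on the diagonal. It gives a metric $\rho_0$ with $R/4\le\rho_0\le R$. Also $R(x,y)/2\le\mathrm{rank}_x(y)^{1/d}\le R(x,y)$. So $\rho=\rho_0/2$ satisfies the displayed inequalities.

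Take a ball of radius $2r$ and a maximal subset $P$ of it whose pairwise distances exceed $r$. It suffices to bound $|P|$, and we may assume $|P|\ge2$. Then $r^d<|S|$. Moreover $r\ge1/32$, because nonzero distances are at least $1/8$.

The balls of radius $r/2$ around the points of $P$ are disjoint, and each has at least $(r/2)^d$ points. They lie in a ball of radius $5r/2$, which has at most $1+(20r)^d\le(64r)^d$ points. Hence $|P|\le128^d$. ∎

## 3 Constructing Embeddings

**Proposition 3.1.** *(Above the threshold) A finite metric of doubling dimension at most $k$, where $k\ge7$, maps to $\mathbb R^{O(k\log k)}$ with relaxation $O(k)$. Consequently part 1 of Theorem 2.1 holds.*

*Proof.* Put $\kappa=k\ln2$. For any $\varepsilon\in(0,1/2)$ and $\theta\in(0,1)$, Naor and Neiman [18, Lemmas 3.1–3.3] construct a map into $\mathbb R^{O(\kappa/\theta)}$ with
$$\Omega\big((\varepsilon/\kappa)^{2\theta}\big)\le\frac{|f(x)-f(y)|}{\rho(x,y)^{1-\varepsilon}}\le O\big(\kappa^{(1+\theta)(1-\varepsilon)}\varepsilon^{-1-\theta}\big).$$
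Take $\varepsilon=1/3$ and $\theta=1/\ln\kappa$. The two bounds then differ by a factor $O(\kappa^{2/3})$, so the relaxation is $O(\kappa)$.

For the metric of Lemma 2.1 we take $k=7d$. The rank distortion is $O(d)^d=(2D)^{\log d+O(1)}=D^{\log\log D+O(1)}$. ∎

**Proposition 3.2.** *(Below the threshold) If $11\le s\le\log\log D$, then $N(n,D,s)\le D^{O(1)}\,n^{O(2^{-s})}\log n$.*

*Proof.* Take $\rho$ from Lemma 2.1 and put $K=128^d$. Let $g=2^{\lfloor s\rfloor-5}$, so that $64\le g\le d$.

We use padded partitions in the form of [18, Lemma 2.2]. For each $t>0$ there is a random partition into parts of diameter at most $t$ with the following property. For $\beta<1/40$, any given ball of radius $\beta t$ lies in one part with probability at least $K^{-64\beta}$.

Let $t_j=2^j/16$, and let $P_j(x,y)$ be the probability that $x$ and $y$ share a part at scale $t_j$. The matrix $P_j$ is positive semidefinite with unit diagonal, and $P_0$ is the identity. With $\theta=K^{-64/g}/4$ we have
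$$P_j(x,y)\ge4\theta\ \text{ if }\rho(x,y)\le t_j/g,\qquad P_j(x,y)=0\ \text{ if }\rho(x,y)>t_j.$$
Let $J$ be least with $t_J\ge gn^{1/d}$. Choose vectors with Gram matrix $P=\sum_{j=0}^J\theta^jP_j$. They have equal norms, and all squared distances between distinct points lie in $[2,3]$.

Suppose $y\neq x$ and $\rho(x,z)>2g\rho(x,y)$. Let $j\le J$ be least with $t_j\ge g\rho(x,y)$. Then $\rho(x,z)>t_j$, so
$$P(x,y)-P(x,z)\ge4\theta^{j+1}-\sum_{i>j}\theta^i\ge2\theta^{J+1}.$$
The corresponding squared distances therefore differ by at least $4\theta^{J+1}$.

The Johnson–Lindenstrauss lemma [12] preserves all squared distances within a factor $1\pm\varepsilon$ in dimension $O(\varepsilon^{-2}\log n)$. With $\varepsilon=\theta^{J+1}/2$ the differences above keep their signs, and we obtain triplet relaxation $2g$. The rank distortion is at most $(16g)^d=16g\,D^{\log g+4}\le D^s$.

Finally, $\log(1/\theta)=O(d/g)$ and $J\le(\log n)/d+\log g+5$. Hence $\varepsilon^{-2}=D^{O(1)}n^{O(1/g)}$. ∎

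**Proposition 3.3.** *(Two maps) Every similarity order with disorder constant at most $D$ admits maps $f_1,f_2:S\to\mathbb R^N$ such that $\mathrm{rank}_x(z)>\Gamma\,\mathrm{rank}_x(y)$ implies $\langle f_1(x),f_2(z)\rangle<\langle f_1(x),f_2(y)\rangle$, where $N,\Gamma=D^{O(1)}$.*

*Proof.* If $\rho$ has doubling constant $K$, then $\sqrt\rho$ embeds with distortion at most 2 in $\ell_\infty^L$, where $L=K^{O(1)}$ [11]. Let $f$ be this embedding for the metric of Lemma 2.1, and let $p$ be the least even integer greater than $\log L$. The $\ell_p$ and $\ell_\infty$ norms on $\mathbb R^L$ differ by a factor of at most 2. So $\rho(x,z)>16\rho(x,y)$ implies $\|f(x)-f(z)\|_p>\|f(x)-f(y)\|_p$.

The binomial theorem writes $-\|f(x)-f(y)\|_p^p$ as $\langle f_1(x),f_2(y)\rangle$ in dimension $(p+1)L$. We may take $\Gamma=128^d$. ∎

## 4 Orders That Need Many Dimensions

### 4.1 Tools

Call a symmetric stochastic matrix *$\lambda$-mixing* if its operator norm on mean-zero functions is at most $\lambda$. Resampling a point uniformly is $0$-mixing.

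**Lemma 4.1.** *(Expanders) Let $p<q$ be primes congruent to 1 modulo 4. Put $M=q(q^2-1)/2$, $\Delta=(p+1)^2$ and $\lambda=4/(p+1)$. There is a vertex-transitive $\Delta$-regular multigraph on $M$ vertices, with a loop at every vertex, such that:*

1. *one step of the random walk is $\lambda$-mixing;*
2. *for every integer $b\ge1$ with $\Delta^{b+1}\le M$, a jump to a uniformly random vertex at distance greater than $b$ is $\lambda$-mixing.*

*Proof.* Lubotzky, Phillips and Sarnak [16] construct a connected $(p+1)$-regular Cayley graph whose eigenvalues other than $\pm(p+1)$ have absolute value at most $2\sqrt p$. It is either a nonbipartite graph on $\mathrm{PSL}_2(q)$, or a bipartite graph on $\mathrm{PGL}_2(q)$ with $\mathrm{PSL}_2(q)$ as one side. In both cases the walks of length two define a multigraph on $\mathrm{PSL}_2(q)$ that satisfies part 1.

Let $B$ be the indicator matrix of the pairs at distance at most $b$. Its row sums have a common value $u\le\Delta^b$. On mean-zero functions the jump acts as $-B/(M-u)$, whose norm is at most $1/(\Delta-1)\le\lambda$. ∎

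To choose $p$ and $q$, we use the fact that every interval $[x,2x]$ with $x\ge7$ contains a prime congruent to 1 modulo 4 [7].

Now let $Y=V_0\times\dots\times V_{m-1}$ be a product of finite sets, and let $f:Y\to\mathbb R^N$. A *move* $Q$ changes the coordinates independently, using a symmetric stochastic matrix $Q_l$ on coordinate $l$. Its *energy* is $e(Q)=\mathbb E\,F(x,y)$, where $x$ is uniform and $y$ is obtained from $x$ by the move.

Let $\sigma_k$ be the energy of resampling the coordinates $l<k$ and fixing the others. Put $w_l=\sigma_{l+1}-\sigma_l$. The next lemma follows from the standard martingale decomposition of variance.

**Lemma 4.2.** *(Energy of a move) All $w_l$ are nonnegative. If $Q$ fixes the coordinates $l\ge k$, and $Q_l$ is $\lambda_l$-mixing for $l<k$, then*
$$|e(Q)-\sigma_k|\le\sum_{l<k}\lambda_lw_l.$$

*Proof.* We work in $L^2(Y;\mathbb R^N)$ with the uniform probability measure. Let $E_l$ average over the coordinates below $l$, and put $f_l=E_lf-E_{l+1}f$. The operators $E_l-E_{l+1}$ are projections onto mutually orthogonal subspaces. They commute with $Q$, because every $Q_l$ is doubly stochastic. Hence
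$$e(Q)=2\langle f,f-Qf\rangle=2\sum_l\big(\|f_l\|^2-\langle f_l,Qf_l\rangle\big).$$
The function $f_l$ does not depend on the coordinates below $l$, so the terms with $l\ge k$ vanish. It has mean zero in coordinate $l$, so $\|Qf_l\|\le\lambda_l\|f_l\|$ for $l<k$. Applied to the resampling moves, this gives $w_l=2\|f_l\|^2$. Applied to $Q$, it gives the inequality. ∎

The last tool is a one-sided, averaged form of the usual trace bound on the rank of a matrix close to the identity [1].

**Lemma 4.3.** *(Almost equilateral sets) Let $f:Y\to\mathbb R^N$ be nonconstant, and let $x,z$ be independent and uniform in $Y$. Suppose that $\varphi:Y\to[0,\infty)$ satisfies $\mathbb E\varphi\ge(1-\varepsilon)\,\mathbb EF(x,z)$. Suppose also that for each $x$, at most an $\varepsilon$ fraction of the points $z$ have $F(x,z)<\varphi(x)$. Then $N\ge1/(288\varepsilon)$.*

*Proof.* We may assume $\varepsilon\le1/48$. Normalize so that $\mathbb Ef=0$ and $\mathbb E|f|^2=1$, which gives $\mathbb EF=2$. Scale $\varphi$ down until $\mathbb E\varphi=2-2\varepsilon$.

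Let $Z=F(x,z)-\varphi(x)$. Its mean is $2\varepsilon$, and its negative part has mean at most $\varepsilon\,\mathbb E\varphi\le2\varepsilon$. So $\mathbb E|Z|\le6\varepsilon$. Expanding $F$ gives
$$|f(z)|^2-1=\mathbb E_xZ-\mathbb EZ,\qquad-2\langle f(x),f(z)\rangle=Z-\mathbb E_xZ-\mathbb E_zZ+\mathbb EZ.$$
Therefore $\mathbb E\big||f|^2-1\big|\le12\varepsilon$ and $\mathbb E|\langle f(x),f(z)\rangle|\le12\varepsilon$.

By Markov's inequality, the set $Y'=\{1/2\le|f|^2\le3/2\}$ has measure at least $1/2$. The $N\times N$ matrix $\Sigma=\mathbb E[\mathbf 1_{Y'}ff^{\mathsf T}]$ thus has trace at least $1/4$, while
$$\operatorname{tr}\Sigma^2=\mathbb E\big[\mathbf 1_{Y'}(x)\mathbf 1_{Y'}(z)\langle f(x),f(z)\rangle^2\big]\le18\varepsilon.$$
Hence $N\ge(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2\ge1/(288\varepsilon)$. ∎

### 4.2 Construction

Fix $D$ and an integer $h$ with $2\le h\le\log\log D-8$. Put $b=2^{h+1}$, so that $D^{1/(8b)}\ge2^{16}$. We take a graph $G$ from Lemma 4.1.

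First choose $p$ with $D^{1/(8b)}/4\le p+1\le D^{1/(8b)}$. Then
$$2^{16}\le D^{1/(8b)}\le\Delta\le D^{1/(4b)},\qquad3\lambda\le\Delta^{-1/4}.\tag{4.1}$$
Next choose $q$ with $D/(16\Delta^{h+7})\le M\le D/\Delta^{h+7}$. We have $\Delta^{h+7}\le D^{9/32}$, $\Delta^{h(h+7)}\le D^{9/16}$ and $16^h\le(\log D)^4\le D^{7/16}$. It follows that $p<q$ and
$$M\ge D^{1/2}\ge\Delta^{b+1},\qquad M^h\ge D^{h-1}.\tag{4.2}$$
Since $\lambda^{32b}<1/M$, a walk of $32b$ steps reaches every vertex with positive probability. So $G$ has diameter at most $32b=2^{j_0}$, where $j_0=h+6$.

Let $V$ be the vertex set of $G$, and let $m$ be a large integer. Our dataset is
$$X=V^{m+h},\qquad\rho(x,y)=\max_{0\le l<m+h}2^l\,\mathrm{dist}_G(x_l,y_l).$$
It has $n=M^{m+h}$ points. Each point ranks the others by $\rho$, with ties broken arbitrarily.

Let $u(a)$ be the size of a ball of radius $a$ in $G$. Because of the loops, $u(a+1)\le\Delta u(a)$. Every ball of radius $t$ in $X$ has size $v(t)=\prod_lu(t/2^l)$.

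**Lemma 4.4.** *(Properties of the dataset)*

1. *The order has disorder constant at most $D$. The metric has doubling dimension at most $3\log D$.*
2. *For $j_0\le j<m$, we have $v(2^{j+h})=M^hv(2^j)$ and $v(2^j)\le M^{j-h+1}$.*

*Proof.* 1. The ratio of two products telescopes:
$$\frac{v(2t)}{v(t)}=\frac{u(2t)}{u(t/2^{m+h-1})}\le M.\tag{4.3}$$
Let $t\ge1$ be an integer. The $l$-th factors of $v(t)$ and $v(t-1)$ differ only if $t/2^l$ is an integer in $[1,2^{j_0}]$. This happens for at most $h+7$ values of $l$, so $v(t)\le\Delta^{h+7}v(t-1)$.

Take $x,y,z$ that are not all equal, and let $t=\max(\rho(x,z),\rho(y,z))$. Then
$$\mathrm{rank}_x(y)<v(2t)\le M\Delta^{h+7}v(t-1)\le Dv(t-1).$$
Both ranks of a pair at distance $t$ are at least $v(t-1)$, which proves (2.1).

A subset of a ball of radius $2r$ whose pairwise distances exceed $r$ has at most $v(4r)/v(r/2)\le M^3$ points. This bounds the doubling dimension.

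2. For $t=2^i$ with $j_0\le i\le m+h-2$, the ratio in (4.3) is exactly $M$. This gives the first claim. In $v(2^j)$, the $j-h$ lowest coordinates contribute at most $M$ each. The remaining ones together contribute at most $\Delta^{2^h+\dots+2+1}\le\Delta^b\le M$. ∎

**Remark.** By (4.3), the expansion rate of $X$ in the sense of Karger and Ruhl [13] is at most $D$. The order can also be taken to come from points in $\mathbb R^n$. Break ties by a small symmetric perturbation $\rho'$ of $\rho$. For small $\varepsilon$, the matrix $I-\varepsilon\rho'$ is the Gram matrix of distinct vectors with squared distances $2+2\varepsilon\rho'$.

### 4.3 Analysis

Fix the top $h$ coordinates, and let $Y\cong V^m$ be the resulting subset of $X$. Ranks are still measured in $X$. We apply Lemma 4.2 to the restriction of $f$ to $Y$. When this restriction is nonconstant, we scale it so that $\sigma_m=1$.

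For $j<m$, the *short move* $T_j$ takes $j-l+1$ random walk steps in each coordinate $l\le j$ and fixes the other coordinates. It travels a distance of at most $2^j$, since $2^l(j-l+1)\le2^j$. Let $\varphi_j(x)$ be the mean of $F(x,y)$ when this move starts at $x$. Lemma 4.2 gives
$$\mathbb E\varphi_j=e(T_j)\ge\sigma_j+w_j-\lambda a_j,\qquad\text{where }a_j=\sum_{l\le j}\lambda^{j-l}w_l.\tag{4.4}$$
Note that $w_j\le a_j\le1$ and $a_j=w_j+\lambda a_{j-1}$.

**Theorem 4.1.** *(Dimension lower bound) Let $2\le h\le\log\log D-8$, and let $m$ be large in terms of $D$. If $f:X\to\mathbb R^N$ has rank distortion at most $D^{h-1}$, or triplet relaxation at most $2^h$, then $N\ge n^{2^{-h}/160}$.*

*Proof.* Either hypothesis makes $f$ injective and implies, for $j_0\le j<m$, that
$$\rho(x,y)\le2^j\ \text{ and }\ \rho(x,z)>2^{j+h}\quad\Longrightarrow\quad F(x,y)<F(x,z).\tag{4.5}$$
For relaxation this is immediate. For rank distortion, Lemma 4.4 and (4.2) give
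$$\mathrm{rank}_x(z)\ge v(2^{j+h})=M^hv(2^j)>D^{h-1}\mathrm{rank}_x(y).$$

Let $j_0<j<m$. The *long move* $U_j$ resamples the coordinates below $j-1$, sends coordinate $j-1$ to a uniformly random vertex at distance greater than $b$, and fixes the rest. It travels farther than $2^{j-1}b=2^{j+h}$, although it does not touch coordinate $j$. By (4.5) and Lemmas 4.1 and 4.2,
$$e(T_j)\le e(U_j)\le\sigma_j+\lambda w_{j-1}.$$
When we compare this with (4.4), the term $\sigma_j$ cancels. What remains gives $w_j\le\lambda a_j+\lambda a_{j-1}$. Hence $(1-\lambda)a_j\le2\lambda a_{j-1}$, and so
$$a_j\le3\lambda\,a_{j-1}.\tag{4.6}$$

Now take $j=\lfloor m/2\rfloor$ and $\varepsilon=\Delta^{-(j-j_0)/4}$. By (4.1) and (4.6), $a_j\le\varepsilon$. By (4.4) and (4.6),
$$\mathbb E\varphi_j\ge1-\sum_{l>j}w_l-\lambda a_j\ge1-\Big(\frac{3\lambda}{1-3\lambda}+\lambda\Big)a_j\ge1-\varepsilon.$$

If $F(x,z)<\varphi_j(x)$, then (4.5) forces $\rho(x,z)\le2^{j+h}$. Such a point $z$ agrees with $x$ in all coordinates above $j+h$. These points form a fraction at most $M^{-(m-1-j-h)}\le\varepsilon$ of $Y$.

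Lemma 4.3 now gives $N\ge1/(288\varepsilon)$, which is at least $\Delta^{(m+h)/10}$ for large $m$. Since $\Delta\ge M^{1/(8b)}$, we conclude that $N\ge n^{1/(80b)}$. ∎

*Proof of Theorem 2.1.* Part 1 is Proposition 3.1. The upper bound in part 2 is Proposition 3.2, since for large $n$ the factor $D^{O(1)}\log n$ is absorbed in the power of $n$.

For the lower bound take $h=\lceil s\rceil+1$, and let $m$ be largest with $M^{m+h}\le n$. For large $n$ the dataset $X$ has at least $\sqrt n$ points, and Theorem 4.1 applies. ∎

A map of small overhead may place a few distant objects next to $x$. The cancellation above then leaves an error term, but the argument still gives a bound.

**Theorem 4.2.** *(Retrieval with reranking) Let $\log\log D\ge10$. There are arbitrarily large similarity orders of disorder constant at most $D$ for which every map to $\mathbb R^N$ with overhead at most $H$ satisfies*
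$$NH\ge D^{\log\log D-12}.$$
*Conversely, every order of disorder constant at most $D$ has a map with $NH\le D^{\log\log D+O(1)}$.*

*Proof.* The converse follows from Proposition 3.1. For the lower bound, take $X$ with $h=\lfloor\log\log D\rfloor-8$ and large $m$. Put $\varepsilon=HM^{1-h}$. We show that $N\ge1/(288\varepsilon)$. This suffices, because $M^{h-1}/288\ge D^{h-3}$.

We may assume $\varepsilon\le1/2$. Then $f$ is nonconstant on $Y$: otherwise a pair at distance 1 would give $H\ge(M^m-1)/\Delta$.

Let $j_0<j<m$ and $x\in Y$. Choose $y\ne x$ maximizing $F(x,y)$ subject to $\rho(x,y)\le2^j$. The definition of overhead, applied to $y$, shows that at most $Hv(2^j)\le\varepsilon M^j$ points $z$ have $F(x,z)<\varphi_j(x)$.

Resampling the coordinates below $j$ picks one of $M^j$ points uniformly. Hence $\sigma_j\ge(1-\varepsilon)e(T_j)$, and so $e(T_j)\le\sigma_j+2\varepsilon$. By (4.4) we get $w_j\le\lambda a_j+2\varepsilon$, and therefore
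$$a_j\le2\lambda a_{j-1}+3\varepsilon.$$
Since $\varepsilon\ge M^{1-h}$, it follows that $a_{m-1}\le4\varepsilon$ once $m$ is large in terms of $D$. Then $\mathbb E\varphi_{m-1}\ge1-\lambda a_{m-1}\ge1-\varepsilon$, and Lemma 4.3 applies to $\varphi_{m-1}$. ∎

**Corollary 4.1.** *(Threshold for doubling metrics) There are absolute constants $c,C>0$ such that the following holds for $k\ge C$. Every finite metric of doubling dimension at most $k$ maps to $\mathbb R^{O(k\log k)}$ with relaxation at most $Ck$. For $1\le g\le ck$, there are arbitrarily large $n$-point metrics of doubling dimension at most $k$ for which triplet relaxation $g$ requires dimension $n^{\Omega(1/g)}$.*

*Proof.* The first claim is Proposition 3.1. For the second, apply Lemma 4.4 and Theorem 4.1 with $D=2^{k/3}$ and $h=\max(2,\lceil\log g\rceil)$. ∎

## 5 General Metrics

When distances with no common endpoint are also compared, different scales can be placed in disjoint parts of the space. Their sizes then add rather than multiply, and the lower bound becomes much stronger.

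**Theorem 5.1.** *(All or nothing) There is an absolute constant $c>0$ such that, for every large $n$, some $n$-point metric requires dimension $n-o(n)$ for every Euclidean embedding with relaxation at most $c\log n$.*

In the other direction, every $n$-point metric embeds in $\mathbb R^{O(\log n)}$ with distortion $O(\log n)$ [6, 12], and hence with relaxation $O(\log n)$.

*Proof.* Let $g=2^h$ be the least power of two that is at least $c\log n$. Put $k=h+2$, $W=\lceil n^{0.8}\rceil$ and $m=k(\lceil\log n\rceil+1)$.

*The space.* For $1\le l\le k$, put $b_l=2^{l-1}$. Take a graph $G_l$ from Lemma 4.1, with parameters $M_l,\Delta_l,\lambda_l$, by choosing
$$p_l\in[2^{k-l+6},2^{k-l+7}],\qquad q_l\in[\Delta_l^{b_l},2\Delta_l^{b_l}].$$
Then $\Delta_l^{b_l+1}\le M_l\le4\Delta_l^{3b_l}$ and $\lambda_l\le2^{-(k-l)-4}$. Consequently
$$\sum_l\lambda_l\le\frac18,\qquad\sum_l(k-l)\lambda_l\le\frac18.\tag{5.1}$$
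Also $\sum_l\log M_l=O\big(\sum_l(k-l+1)2^l\big)=O(g)$. So $\prod_lM_l\le n^{0.1}$ if $c$ is small enough.

Let $G_0$ be the complete graph on $W$ vertices. For $0\le j<m$, let $Y_j$ be a copy of the product of the vertex sets of $G_0,\dots,G_k$, with the metric $2^j\max_l\mathrm{dist}_{G_l}(x_l,y_l)$. These pieces have $o(n)$ points in total. The remaining $n'=n-o(n)$ points form one more piece $Z$, in which all distances equal $2^m$. Points in different pieces are at a common distance, larger than the diameter of every piece.

*One scale.* Let $f$ be a map to $\mathbb R^N$ with relaxation at most $g$. Let $\omega_j$ be the largest value of $F$ on a pair at distance at most $2^j$. Every pair at distance greater than $2^{j+h}$ has $F>\omega_j$. Normalize so that $\omega_m=1$, and put $\delta_j=\omega_{j+1}-\omega_j\ge0$.

Fix $j$ with $k\le j<m$. Apply Lemma 4.2 on $Y_j$, and write
$$\Lambda=\sum_{l=1}^k\lambda_lw_l,\qquad\mu=\max(\delta_{j-1},\dots,\delta_{j-k+1}).$$
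Consider the move that resamples coordinate 0 and takes one step in every other coordinate. It travels at most $2^j$, so
$$\sigma_{k+1}\le\omega_j+\Lambda.\tag{5.2}$$
We also claim that
$$\sigma_{l+1}\ge\omega_{j+1-(k-l)}-\Lambda-1/W\qquad(0\le l\le k).\tag{5.3}$$
For $l\ge1$, resample the coordinates below $l$, let coordinate $l$ jump farther than $b_l$, and fix the rest. This move travels farther than $2^{j+l-1}=g\cdot2^{j+1-(k-l)}$. Its energy is at most $\sigma_{l+1}+\lambda_lw_l$, which proves (5.3).

For $l=0$, resampling coordinate 0 travels $2^j>g\cdot2^{j+1-k}$ with probability $1-1/W$. So $\sigma_1\ge(1-1/W)\,\omega_{j+1-k}$, and (5.3) holds again.

For $1\le l\le k$, inequalities (5.2) and (5.3) give
$$w_l\le\sigma_{k+1}-\sigma_l\le\omega_j-\omega_{j-(k-l)}+2\Lambda+1/W\le(k-l)\mu+2\Lambda+1/W.$$
Multiply by $\lambda_l$ and sum over $l$. By (5.1), $\Lambda\le(\mu+2\Lambda+1/W)/8$, that is, $\Lambda\le(\mu+1/W)/6$. Combining (5.2) with (5.3) for $l=k$, we obtain
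$$\delta_j\le2\Lambda+\frac1W\le\frac\mu3+\frac4{3W}.$$

*All scales.* We have $\delta_j\le1$ for $j<k$. Induction now gives $\delta_j\le3^{-\lfloor j/k\rfloor}+2/W$ for all $j<m$. In particular $\delta_j\le3/W$ for $m-k\le j<m$. Hence $\omega_{m-k}\ge1-\varepsilon$, where $\varepsilon=3k/W$.

Distinct points of $Z$ are at distance $2^m>g\cdot2^{m-k}$, so they satisfy $1-\varepsilon\le F\le1$. The symmetric matrix $A=(1-F(x,y))_{x,y\in Z}$ therefore has unit diagonal and off-diagonal entries in $[0,\varepsilon]$. Expanding $F$ shows that its rank is at most $N+2$. Since $n\varepsilon^2\to0$,
$$N+2\ge\frac{(\operatorname{tr}A)^2}{\operatorname{tr}A^2}\ge\frac{n'}{1+n'\varepsilon^2}=n-o(n).\qquad∎$$

## 6 Directions for Further Work

Our constants are not optimized, and the construction of Section 4 needs a very large $D$. It would be useful to know where the jump to polynomial dimension occurs for the disorder constants of real datasets.

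Two asymptotic questions also remain. The first is whether $O(\log D)$ dimensions suffice for rank distortion $D^{\log\log D+O(1)}$. This is related to the sharp form of Assouad's problem discussed in [19]. The second concerns Theorem 4.2, where the optimal product $NH$ is attained with small $N$ and large $H$. Can overhead $\mathrm{poly}(D)$ be attained in dimension $D^{\log\log D+O(1)}$?

Finally, we do not know the worst-case dimension for *triplet* relaxation $g$ on general metrics. Is $n^{O(1/g)}$ enough, up to polylogarithmic factors, as it is for the metrics in Proposition 3.2?

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.

[2] N. Alon, M. Bădoiu, E. D. Demaine, M. Farach-Colton, M. Hajiaghayi, and A. Sidiropoulos. Ordinal embeddings of minimum relaxation: general properties, trees, and ultrametrics. *ACM Transactions on Algorithms*, 2008.

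[3] D. Arvanitakis, V. Chatziafratis, and Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.

[4] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.

[5] Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *J. Combinatorial Theory B*, 2005.

[6] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.

[7] R. Breusch. Zur Verallgemeinerung des Bertrandschen Postulates, daß zwischen $x$ und $2x$ stets Primzahlen liegen. *Math. Zeitschrift*, 1932.

[8] V. Chatziafratis and P. Indyk. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-$k$ nearest neighbors. In *SOSA'24*.

[9] A. H. Frink. Distance functions and the metrization problem. *Bull. Amer. Math. Soc.*, 1937.

[10] N. Goyal, Y. Lifshits, and H. Schütze. Disorder inequality: a combinatorial approach to nearest neighbor search. In *WSDM'08*.

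[11] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Computing*, 2006.

[12] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26, 1984.

[13] D. R. Karger and M. Ruhl. Finding nearest neighbors in growth-restricted metrics. In *STOC'02*.

[14] Y. Lifshits and S. Zhang. Combinatorial algorithms for nearest neighbors, near-duplicates and small-world design. In *SODA'09*.

[15] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.

[16] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.

[17] R. Macías and C. Segovia. Lipschitz functions on spaces of homogeneous type. *Advances in Mathematics*, 1979.

[18] A. Naor and O. Neiman. Assouad's theorem with dimension independent of the snowflaking. *Rev. Mat. Iberoamericana*, 2012. Lemma numbers refer to arXiv:1012.2307.

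[19] A. Naor and K. Ren. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079, 2026.

[20] V. Schroeder. Quasi-metric and metric spaces. *Conformal Geometry and Dynamics*, 2006.

[21] D. Tschopp and S. Diggavi. Approximate nearest neighbor search through comparisons. arXiv:0909.2194, 2009.
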